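\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{xspace}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\xor}{\mathbin{\triangle}}
\newcommand{\shmin}{SH-min\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\twocopy}{\textsc{Two-Copy}\xspace}

\title{Simple and Tight Hardness for Submodular Hamming Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gillenwater, Iyer, Lusch, Kidambi and Bilmes showed that minimizing a sum
of submodular Hamming distances is NP-hard and cannot be approximated in
polynomial time to a factor better than $4/3$. We give a short proof that
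relies only on the tail bound for fair coin tosses and the NP-hardness of
\textsc{Max-Cut}. For a sum of $m$ distances, the proof rules out every
constant factor below $2-2/m$ in the value oracle model. We also show that
$2-2/m$ is attainable, and that the problem stays NP-hard when all $m$
distances use the same metric, a case that they left open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Clustering methods such as $k$-means repeatedly look for a point whose
total distance to some given points is small. For binary vectors under
Hamming distance, a majority vote in each coordinate finds the best such
point. Gillenwater et al.~\cite{gillenwater} studied richer distances, in
which disagreements have diminishing costs, and showed that this step then
becomes hard. Our aim is to give a simpler reason for that hardness.

Let $V$ be a set of $n$ elements, and write $\xor$ for symmetric
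difference. A function $f:2^V\to\mathbb{R}$ is a \emph{polymatroid} if
$f(\emptyset)=0$, it is monotone under inclusion, and it is
\emph{submodular}, meaning that $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for
all $X,Y$. It is \emph{positive} if it vanishes only at $\emptyset$. In
that case $f(A\xor B)$ is called a \emph{submodular Hamming metric}. Given
positive polymatroids $f_1,\dots,f_m$ and sets $B_1,\dots,B_m\subseteq V$,
the unconstrained minimization problem is
\begin{equation}
\mbox{\shmin:}\qquad \OPT=\min_{A\subseteq V}F(A),
\qquad\text{where}\qquad F(A)=\sum_{i=1}^m f_i(A\xor B_i).
\end{equation}
The general problem is called \emph{heterogeneous}, and the special case
$f_1=\dots=f_m$ is called \emph{homogeneous}. An algorithm is told the
$B_i$, and with one \emph{query} $(i,Y)$ it learns $f_i(Y)$. Since $m$
queries evaluate $F$, our lower bounds also cover algorithms that have an
oracle for $F$. As in~\cite{gillenwater}, hardness of approximation refers
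to oracle access and is unconditional. NP-hardness refers to explicitly
given functions. The central hardness theorem of that paper is the
following.

\begin{theorem}[{\cite[Theorem 4.2]{gillenwater}}]
\label{thm:source}
Unconstrained heterogeneous \shmin is NP-hard, and it has no
polynomial-time approximation algorithm with a factor below $4/3$.
\end{theorem}

The only earlier proof that we know is the original one, which goes through
submodular vertex cover. It attaches to each edge of a graph two $k$th-root
penalties with tuned weights, and adds one function that hides a cheap
cover. Exchange arguments show that all minimizers are covers. The proof
then imports an indistinguishability result of Goel et al.~\cite{goel} and
lets $k\to\infty$.

Our observation is that no constraint has to be simulated. We take the
$B_i$ to be disjoint blocks, so that no set is close to two of them in
Hamming distance. We then draw one random set $R$ and give each $f_i$ a
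hidden discount on $R\xor B_i$. The set $R$ pays about half price in every
term, while an algorithm that cannot find the discounts pays full price in
all terms but one. This argument needs no graph, penalties, description of
the minimizers, or limit, and its indistinguishability step is proved here
in a few lines. It also gives the optimal factor (Table~\ref{tab:summary}).

\begin{table}[t]
\centering
\caption{Unconstrained \shmin with $m\ge2$ terms. The earlier lower bound
uses $m=n+1$, whereas the new one holds for every fixed $m$.}
\label{tab:summary}
\smallskip
\begin{tabular}{|c|c|c|c|}\hline
& \multicolumn{2}{c|}{heterogeneous} & homogeneous\\ \cline{2-4}
& oracle lower bound & approximation & exact solution\\ \hline
Gillenwater et al.~\cite{gillenwater} & $4/3$ & $2$ & open\\ \hline
This paper & $2-2/m$ & $2-2/m$ & NP-hard\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:properties} describes the discounted functions, and
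Section~\ref{sec:min} opens with the hardness proof. Together,
Lemma~\ref{lem:hide} and Theorem~\ref{thm:hard} prove
Theorem~\ref{thm:source} in full. The remainder of Section~\ref{sec:min}
contains two supplements that this proof does not use: a matching
algorithm, and NP-hardness in the homogeneous setting.

\section{Properties of truncated cardinality functions}
\label{sec:properties}

Sums of polymatroids are polymatroids. So is the truncation $\min\{g,c\}$
of a polymatroid $g$ at a level $c>0$. Indeed, its gain from adding
$v\notin Y$ to $Y$ is the smaller of $g(Y\cup\{v\})-g(Y)$ and
$\max\{c-g(Y),0\}$, and both are nonnegative and nonincreasing in $Y$.

Fix an integer $r\ge1$ and a real $\delta>0$, and put $t=(1+\delta)r/2$.
For $S\subseteq V$, define
\begin{equation}
h(Y)=\min\{|Y|,\,r\},\qquad
h_S(Y)=\min\bigl\{|Y\setminus S|+\min\{|Y\cap S|,\,t\},\;r\bigr\}.
\end{equation}
These are positive polymatroids, with $h_S\le h$ and $h_S(S)\le t$. Such
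pairs go back to Goemans et al.~\cite{goemans} and Svitkina and
Fleischer~\cite{svitkina}, and the same formulas appear
in~\cite{goel,gillenwater}. The next lemma is a version of the standard
fact that a query rarely reveals the discount on $S$. We prove it from
Hoeffding's inequality~\cite{hoeffding}: $r$ independent fair coin tosses
give more than $(1+\delta)r/2$ heads with probability at most
$e^{-\delta^2r/2}$.

\begin{lemma}
\label{lem:hide}
If $Y\subseteq V$ is fixed and $S$ is a uniformly random subset of $V$,
then $\Pr[h_S(Y)\ne h(Y)]\le e^{-\delta^2r/2}$.
\end{lemma}

\begin{proof}
Fix $Z\subseteq Y$ with $|Z|=h(Y)\le r$. The size of $Z\cap S$ is the
number of heads in at most $r$ fair tosses, so it exceeds $t$ with
probability at most $e^{-\delta^2r/2}$. When it does not exceed $t$, we
have $h(Y)=|Z|=h_S(Z)\le h_S(Y)\le h(Y)$.
\end{proof}

\section{Minimization of submodular Hamming distances}
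\label{sec:min}

For a graph $(V,E)$, we say that $A\subseteq V$ \emph{cuts} an edge if it
contains exactly one endpoint, and we write $\cut(A)$ for the number of
edges that $A$ cuts. Maximizing $\cut(A)$ is the NP-hard \textsc{Max-Cut}
problem~\cite{garey}.

\subsection{Heterogeneous setting}

We begin with hardness. To handle adaptive queries we follow the
algorithm's run on a single reference instance, a standard device
from~\cite{fmv} and~\cite[Lemma 2.1]{svitkina}.

\begin{theorem}
\label{thm:hard}
\emph{(a)} Unconstrained heterogeneous \shmin is NP-hard.

\emph{(b)} Let $m\ge2$ and $r\ge1$ be integers, and let $\delta>0$. Suppose
that an algorithm, possibly randomized, makes at most $q$ queries on
instances with $m$ terms and $n=mr$ elements. Then on some such instance,
with probability at least $1-(q+m)e^{-\delta^2r/2}$, its output $A$
satisfies
\[
F(A)\ \ge\ \frac{2-2/m}{1+\delta}\,\OPT .
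\]
\end{theorem}

\begin{proof}
(a) Given a graph $(V,E)$, create two terms for each edge $e=\{u,v\}$. Both
use the positive polymatroid $f_e(Y)=|Y|+\min\{|Y\cap e|,1\}$, and their
sets are $\{u\}$ and $V\setminus\{u\}$. With $Y=A\xor\{u\}$, they
contribute $f_e(Y)+f_e(V\setminus Y)$. This is $n+2$ if $Y$ cuts $e$, and
$n+1$ otherwise. Since $Y$ cuts $e$ exactly when $A$ does not,
$F(A)=(n+2)|E|-\cut(A)$. Minimizing $F$ therefore solves \textsc{Max-Cut}.

(b) Partition $V$ into blocks $B_1,\dots,B_m$ of size $r$. Any two blocks
are at Hamming distance $2r$, so a set is at distance less than $r$ from at
most one of them. Hence
\begin{equation}
\label{eq:full}
\sum_{i=1}^m h(A\xor B_i)\ \ge\ (m-1)r\qquad\text{for every }A\subseteq V.
\end{equation}
Draw $R\subseteq V$ uniformly at random, and consider the instance with
$f_i=h_{R\xor B_i}$. Since $h_S(S)\le t$, it has
\begin{equation}
\label{eq:half}
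\OPT\ \le\ F(R)\ \le\ mt\ =\ (1+\delta)mr/2 .
\end{equation}

Fix the algorithm's random bits, and run it with every query $(i,Y)$
answered by $h(Y)$. Let $A$ be its output. List its queries together with
the $m$ pairs $(i,A\xor B_i)$. This list does not depend on $R$, and each
$R\xor B_i$ is uniformly distributed. By Lemma~\ref{lem:hide} and a union
bound, with probability at least $1-(q+m)e^{-\delta^2r/2}$ we have
$f_i(Y)=h(Y)$ for every listed pair $(i,Y)$. In that event the algorithm
receives the same answers on our instance and outputs the same $A$, and
$F(A)\ge(m-1)r$ by~\eqref{eq:full}. Comparing with~\eqref{eq:half} gives the
stated ratio. The probability bound holds for every setting of the random
bits, so by averaging it holds over those bits for some fixed $R$.
\end{proof}

Theorem~\ref{thm:source} follows by taking $m=4$ and $\delta=1/10$. The
ratio is then $15/11>4/3$, and the exceptional probability
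$(q+4)e^{-n/800}$ tends to zero for polynomial $q$. (Here $\OPT>0$, because
the $B_i$ are distinct and the $f_i$ are positive.) More generally, for
fixed $m$, every constant factor below $2-2/m$ requires $e^{\Omega(n)}$
queries. When $m$ is unrestricted, no constant factor below $2$ is
possible in polynomial time.

Note why the shorter argument gives the stronger bound. The edge penalties
in~\cite{gillenwater} account for half of the undiscounted optimum, and
they receive no discount. This dilutes a gap of $2$ to
$(1+1)/(1+\frac12)=4/3$. In our instance every term is discounted.

We next show that Theorem~\ref{thm:hard} is tight for every $m\ge2$. The
\textsc{Union-Split} algorithm of~\cite{gillenwater} has factor $2$, and
the factor $2-2/m$ of \textsc{Best-B}, analyzed there, requires a
homogeneous instance. Algorithm~\ref{alg:two}, which we call \twocopy,
attains $2-2/m$ in general by combining two known ideas. It relaxes the
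problem to two copies of the ground set, following Iwata and
Nagano~\cite{iwata} and Hochbaum~\cite{hochbaum}. It then resolves all
undecided elements in favor of a single term, as Ene, Vondr\'ak and
Wu~\cite{ene} do for submodular multiway partition. (They obtain the same
threshold for that problem, with a lower bound based on the symmetry gap
method.) For $S,T\subseteq V$, let
\begin{equation}
\label{eq:G}
\begin{gathered}
P_i=(S\setminus B_i)\cup(B_i\setminus T),\qquad
Q_i=(T\setminus B_i)\cup(B_i\setminus S),\\
G(S,T)=\sum_{i=1}^m\bigl[f_i(P_i)+f_i(Q_i)\bigr].
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{\twocopy}
\label{alg:two}
\begin{algorithmic}
\STATE {\bfseries Input}: $f_1,\dots,f_m$ and $B_1,\dots,B_m$
\STATE Find a pair $(S,T)$ minimizing the function $G$ in~\eqref{eq:G}
\STATE Set $A_j=(S\cap T)\cup\bigl(B_j\cap(S\xor T)\bigr)$ for $j=1,\dots,m$
\STATE {\bfseries Output}: the $A_j$ with the smallest value of $F$
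\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
For $m\ge2$, \twocopy runs in polynomial time and returns a set of value
at most $(2-2/m)\,\OPT$.
\end{theorem}

\begin{proof}
View $(S,V\setminus T)$ as one subset of two disjoint copies of $V$. The
map from this subset to $P_i$ preserves unions and intersections, and the
map to $Q_i$ interchanges them. Thus $G$ is a submodular function of this
subset, and a submodular function given by a value oracle can be minimized
in polynomial time~\cite{schrijver}. Since $G(A,A)=2F(A)$, the minimizer
has $G(S,T)\le2\,\OPT$.

Outside $S\xor T$, the sets $P_i$, $Q_i$ and $A_j\xor B_i$ coincide. Each
element of $S\xor T$ lies in exactly one of $P_i$ and $Q_i$, and does not
lie in $A_i\xor B_i$. Therefore $A_j\xor B_i\subseteq P_i\cup Q_i$ for all
$j$, and $A_i\xor B_i=P_i\cap Q_i$. Using monotonicity, and then $m\ge2$
and submodularity, we get
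\[
\sum_{j=1}^mF(A_j)
\le\sum_{i=1}^m\bigl[f_i(P_i\cap Q_i)+(m-1)f_i(P_i\cup Q_i)\bigr]
\le(m-1)\,G(S,T)\le2(m-1)\,\OPT .
\]
Dividing by $m$ bounds the value of the best $A_j$.
\end{proof}

\subsection{Homogeneous setting}

Gillenwater et al.\ left open whether unconstrained \shmin is hard when a
single function is used throughout. The reduction in
Theorem~\ref{thm:hard}(a) adapts to this case if the $B_i$ are taken from a
Hadamard code. Such codes have been used in hardness proofs for other
clustering problems on binary vectors~\cite{feige,chen}.

\begin{theorem}
\label{thm:homog}
Unconstrained homogeneous \shmin is NP-hard.
\end{theorem}

\begin{proof}
Given a graph $(V,E)$ with $n\ge2$, take the positive polymatroid
$f(Y)=|Y|+\sum_{e\in E}\min\{|Y\cap e|,1\}$. It satisfies
$f(Y)+f(V\setminus Y)=n+|E|+\cut(Y)$. Identify the vertices with distinct
vectors in $\mathbb{F}_2^d$, where $d=\lceil\log_2n\rceil$, and put
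$H_z=\{v\in V:\langle z,v\rangle=1\}$ for $z\in\mathbb{F}_2^d$. Let the
$B_i$ be the sets $H_z$ and $V\setminus H_z$ for all $z\ne0$. This gives
fewer than $4n$ terms.

For an edge $\{u,v\}$, the form $\langle z,u+v\rangle$ equals $1$ for
exactly half of all $z$. Hence, whatever $A$ is, $A\xor H_z$ cuts the edge
for exactly half of all $z$, and $\sum_z\cut(A\xor H_z)=2^{d-1}|E|$. The
omitted term $z=0$ is $\cut(A)$, so
\[
F(A)=(2^d-1)(n+|E|)+2^{d-1}|E|-\cut(A).
\]
Again, minimizing $F$ solves \textsc{Max-Cut}.
\end{proof}

\section{Conclusion}

Hiding translates of one random set in all the terms gives a direct proof
that \shmin is hard to approximate. The resulting factor $2-2/m$ is the
exact oracle threshold of the unconstrained heterogeneous problem. The
homogeneous problem is NP-hard as well, but our oracle lower bound uses
distinct functions, and we leave its best approximation factor open.

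\end{document}
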